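# Distribution Sensitive Hashing under Insertions and Deletions: Optimal Exponents for Maximum Likelihood Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for the most likely of $N$ classes, given a query and a known probability law. TreeDSH finds the best exponent among decision trees when the coordinates of class and query are aligned and i.i.d. We remove both the restriction to trees and the restriction on the law. Our sources concatenate independent pairs of words whose boundaries are hidden, and they include edit channels and pair hidden Markov models. For every such source we characterize the optimal trade-off between space and query time over all bucketing schemes, and we attain it with a deterministic algorithm.

For uniform binary strings under random insertions, deletions and substitutions, the trade-off has a closed form. Space $N^{1+\sigma}$ and query time $N^\tau$ are attainable, up to arbitrarily small losses in the exponents, exactly when $\sqrt\tau+\kappa\sqrt\sigma\ge\sqrt{1-\kappa^2}$, for an explicit constant $\kappa$. The lower bound comes from a sharp hypercontractive inequality for edit channels, which we reduce to an inequality on one letter.

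## 1 Introduction

A query string $y$ is produced by passing one of the known strings $x_1,\dots,x_N$ through a known noisy channel. Maximum likelihood (ML) classification asks for

$$\hat x(y)=\arg\max_{x\in\{x_1,\dots,x_N\}}P(y\mid x),\tag{1}$$

and the aim is to find it while examining far fewer than $N$ classes. Davoodi, Baweja and Mohimani [1] treat laws of the form

$$P(x,y)=\prod_{s=1}^S p(x_s,y_s).\tag{2}$$

They use hashes under which matched pairs collide with probability $\alpha$ and independent pairs with probability $\beta$. Their main result (Lemmas 2 and 3 of [1]) identifies the infimum $\lambda$ of $\log\alpha/\log\beta$ over decision trees. This gives query time $N^{\lambda+o(1)}$ and space $N^{1+\lambda+o(1)}$.

Assumption (2) fails once letters can be inserted or deleted, as they are in sequencing data. A hash can then no longer read corresponding coordinates of $x$ and $y$, because the correspondence is unknown. We determine the optimal exponents in this setting.

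1. **General sources (Theorem 1).** For every source of word pairs with hidden boundaries, we characterize the exponents of all bucketing schemes and give an algorithm that attains them. On random classes it solves (1) exactly with probability $1-o(1)$. It achieves sublinear time and nearly linear space at every rate $(\log N)/S$ below the information rate of the source.

2. **A closed form (Theorem 2).** For binary symmetric edit channels and $S\gg\log N$, the optimal counterpart of $\lambda$ is $(1-\kappa)/(1+\kappa)$, with $\kappa$ given by (3). For the binary deletion channel with deletion probability $d$, this equals
$$\frac{1-\sqrt{1-d}}{1+\sqrt{1-d}}.$$
By contrast, no closed form is known for the capacity of that channel.

3. **All alphabets (Theorem 2).** The exponent $(1-\kappa)/(1+\kappa)$ is attainable over every alphabet. For the deletion channel with nearly linear space, the optimal query exponent is exactly $d$, whatever the alphabet.

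Section 2 sets up the model. Section 3 turns a finite lookup table into a classifier, and Section 4 constructs optimal tables and proves the converse. Section 5 evaluates the exponents of edit channels, and Section 6 gives examples.

### 1.1 Related work

For independent aligned coordinates, Dubiner [2] introduced bucketing codes and characterized their cost by information quantities. ForestDSH [3] extends the trees of [1] to overlapping buckets. Efficient algorithms with optimal trade-offs are known for the sphere and hypercube [4] and for random sets [5]. Under (2), our region is a form of Dubiner's bound, and we claim no new exponent in that case.

Less is known with insertions and deletions. McCauley's hash for edit distance [6] handles worst-case inputs, but its query time is exponential in the number of edits, which here is proportional to $S$. Mongia et al. [7] design distribution sensitive buckets for generative alignment models, and [8, 9] give other constructions. We know of no earlier determination of the optimal exponent at a positive insertion or deletion rate.

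Several of our tools come from earlier work:

- Paying for hidden block boundaries by their entropy goes back to Dobrushin [10].
- Gaussian filters and products of small filter families appear in [4, 11, 12].
- Block sums that tolerate insertions and deletions are used in phylogenetics [13, 14].
- Hypercontractivity is used for hashing lower bounds in [4, 5, 15].

The main new ingredient is the sharp inequality for unaligned strings in Lemmas 4 and 5.

Our lower bounds concern bucketing schemes chosen independently of the database. They do not cover other data structures, such as those based on function inversion [16].

**Notation.** Logarithms are natural. We write $H$ for entropy, $I$ for mutual information, and $\imath(u;x)=\log\frac{\Pr(u,x)}{\Pr(u)\Pr(x)}$ for information density. The length of a word $w$ is $|w|$. Norms $\|\cdot\|_r$ are taken under the relevant probability measure.

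## 2 Definitions

**Definition 1 (Word source).** Let $\mathcal A,\mathcal B$ be finite alphabets. Let $p$ be a distribution on pairs of possibly empty words in $\mathcal A^*\times\mathcal B^*$, with finite mean lengths. A *step* draws one pair from $p$. Concatenating the words of $n$ independent steps gives strings $X^{[n]},Y^{[n]}$, in which the boundaries are not marked. We write $P$ for the law of $(X^{[S]},Y^{[S]})$, and $P_X,P_Y$ for its marginals.

Words of length one give (2). An irreducible pair hidden Markov model, cut at its returns to the initial state, is also a word source. Put

$$h_n=H(|X^{[n]}|)+H(|Y^{[n]}|),\qquad I_n=I(X^{[n]};Y^{[n]}),\qquad H_n=H(X^{[n]}).$$

A nonnegative integer variable with mean $t$ has entropy at most $1+\log(1+t)$. Hence all these quantities are finite, and $h_n=O(\log(n+1))$. Both $I_n$ and $H_n$ are subadditive, so the rates $\mathsf I=\lim I_n/n=\inf I_n/n$ and $\mathsf H=\lim H_n/n$ exist.

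Throughout, the source is fixed, $N\to\infty$, $S=N^{o(1)}$, and $(\log N)/S\to R\in[0,\infty)$. We assume that $p$ and its marginals can be evaluated with polynomially many unit-cost arithmetic operations. Dynamic programming then evaluates $P(y\mid x)$ in time $N^{o(1)}$ for strings of length $O(S)$.

**Definition 2 (Edit source).** Let $\mu$ be a law on $\mathcal A\times\mathcal B$ whose marginals $\mu_X,\mu_Y$ have full support. Each step is one of the following:

- with probability $q_M$, a pair of letters drawn from $\mu$;
- with probability $q_D$, a letter of $x$ alone, drawn from $\mu_X$ (a deletion);
- with probability $q_I$, a letter of $y$ alone, drawn from $\mu_Y$ (an insertion).

Let $\theta$ be the maximal correlation of $\mu$. This is the largest value of $\mathbb E_\mu[\phi\psi]$ over functions $\phi$ on $\mathcal A$ and $\psi$ on $\mathcal B$ with mean zero and variance one. Put

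$$q_X=q_M+q_D,\qquad q_Y=q_M+q_I,\qquad \kappa=\frac{q_M\theta}{\sqrt{q_Xq_Y}}.\tag{3}$$

The source is *binary symmetric* if $\mu$ gives two uniform signs that agree with probability $(1+\theta)/2$. It is a *deletion channel* if $q_I=0$ and the two letters drawn from $\mu$ are always equal.

**Definition 3 (Bucketing scheme).** A scheme is a countable family of pairs $A_j\subseteq\mathcal A^*$, $B_j\subseteq\mathcal B^*$. Bucket $j$ stores the classes in $A_j$ and is scanned by the queries in $B_j$. The *recall* of the scheme is $P(\bigcup_jA_j\times B_j)$, and its costs are

$$K_X=\sum_jP_X(A_j),\qquad K_Y=\sum_jP_Y(B_j),\qquad \Phi=\sum_jP_X(A_j)P_Y(B_j).$$

For a random scheme, these quantities are averaged over its randomness. A sequence of schemes *has exponents* $(\sigma,\tau)\in[0,\infty)^2$ if its recall tends to one and

$$K_X\le N^{\sigma+o(1)},\qquad K_Y+N\Phi\le N^{\tau+o(1)}.$$

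For classes drawn from $P_X$, the quantity $NK_X$ measures storage, $K_Y$ the buckets visited, and $N\Phi$ the false positives. Any family of hashes, with any number of rows and bands, is a scheme.

**Definition 4 (Exponent regions).** An *auxiliary variable of order $n$* is a discrete variable $U$ of finite entropy, jointly distributed with $(X,Y)=(X^{[n]},Y^{[n]})$. Write

$$a=I(U;X),\qquad b=I(U;Y),\qquad c=I(U;X,Y).$$

For $R>0$, let $\mathcal T_n(R)$ be the set of $(\sigma,\tau)$ for which some such $U$ satisfies

$$c-a\le\sigma nR,\qquad c-b\le\tau nR,\qquad c-a-b\le(\tau-1)nR.\tag{4}$$

With bars denoting closure, define

$$\mathcal T(R)=\bigcap_{n\ge1}\overline{\mathcal T_n(R)}\quad(R>0),\qquad \mathcal T(0)=\overline{\bigcup_{R>0}\mathcal T(R)}.$$

Increasing $\sigma$ or $\tau$ preserves membership in each of these sets.

## 3 ML classification from a block table

We first suppose that a finite table is available for blocks of a constant number of steps.

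**Definition 5 (Block table).** Let $0<\pi\le1$ and $0<\delta<1/2$. A $(\nu,k_X,k_Y,\pi,\delta)$-table has labels $\{0,\dots,M\}$. It assigns a list $L_X(w)$ of at most $k_X$ labels to each $w\in\mathcal A^*$, and a list $L_Y(w)$ of at most $k_Y$ labels to each $w\in\mathcal B^*$. Every list contains $0$, and all but finitely many lists equal $\{0\}$. In addition, there must be a label $V$, determined by $\nu$ steps of the source, such that

$$V\in L_X(X^{[\nu]})\cap L_Y(Y^{[\nu]}),\qquad \Pr[V=0]\le\delta,\qquad \Pr[V=v]\le\pi\quad(v\ne0).$$

Fix an integer $C$ larger than both mean word lengths, and a depth $k$. A sequence $(v_1,\dots,v_k)$ is a *key* of $x$ if some prefix of $x$ of length at most $C\nu k$ splits into possibly empty words $w_1\cdots w_k$ with $v_t\in L_X(w_t)$ for all $t$. Keys of $y$ are defined in the same way using $L_Y$.

The number of splittings is at most $\binom{C\nu k+k}{k}\le g^k$, where $g=e(C\nu+1)$. Put

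$$\bar K_X=(gk_X)^k,\qquad \bar K_Y=(gk_Y)^k,\qquad \Pi=\pi^{(1-2\delta)k},\qquad \eta=N^\delta\bar K_X\Pi.\tag{5}$$

> **Algorithm 1.** ML classification with hidden boundaries.
>
> **Inputs:** A block table, a depth $k$, classes $x_1,\dots,x_N$ and a query $y$.
>
> **Output:** A class, or failure.
>
> **Step 1 (preprocessing).** Store each class of length at most $CS$ under each of its keys, in a trie.
>
> **Step 2.** If $|y|\le CS$, look up every key of $y$. Take as candidates the classes in those buckets that hold at most $1+N\eta$ classes.
>
> **Step 3.** Return the candidate with the largest $P(y\mid x)$, or fail if there is none.

**Lemma 1.** Fix a table, and let $k\to\infty$ with $k\nu\le S$.

1. In the worst case, Algorithm 1 uses preprocessing time and space $N^{1+o(1)}\bar K_X$, and query time $N^{o(1)}\bar K_Y(1+N\eta)$.
2. If $(x_j,y)\sim P$ and the other classes are independent of this pair, then $x_j$ is a candidate with probability $1-o(1)$.
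3. There is a deterministic scheme with recall $1-o(1)$, $K_X\le\bar K_X$, $K_Y\le\bar K_Y$ and $\Phi\le\eta\bar K_Y$.

*Proof.* Part 1 follows by enumerating all splittings and all choices of labels.

For part 2, divide the first $k\nu$ steps that generate $(x_j,y)$ into $k$ blocks. Let $\mathbf V=(V_1,\dots,V_k)$ be their labels, which are independent. By the law of large numbers, the following hold with probability $1-o(1)$:

- these steps emit at most $C\nu k$ letters on each side;
- both complete strings have length at most $CS$;
- $\mathbf V$ has at most $2\delta k$ zeros.

On this event, $\mathbf V$ is a key of both strings. For any fixed key with at most $2\delta k$ zeros, the probability that $\mathbf V$ equals it is at most $\Pi$. The other classes make at most $N\bar K_X$ entries in total. So at most $\bar K_X/\eta$ buckets contain more than $N\eta$ of them, and this set of buckets is independent of $\mathbf V$. The probability that the above event holds and $\mathbf V$ lies in this set is at most $\Pi\bar K_X/\eta=N^{-\delta}$.

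For part 3, let $A_{\mathbf v}$ and $B_{\mathbf v}$ be the sets of strings with key $\mathbf v$. Keep only the keys with $P_X(A_{\mathbf v})\le\eta$, which gives the three cost bounds. At most $\bar K_X/\eta$ keys are removed, so the preceding argument gives the recall. ∎

## 4 Constructing optimal tables

**Theorem 1.** Fix a word source.

**(a)** Let $(\sigma,\tau)\in\mathcal T(R)$ and $\epsilon>0$. There is a table for which Algorithm 1 has preprocessing time and space $O(N^{1+\sigma+\epsilon})$ and query time $O(N^{\tau+\epsilon})$. In the setting of Lemma 1, the true class is a candidate with probability $1-o(1)$. There are also deterministic schemes with exponents $(\sigma+\epsilon,\tau+\epsilon)$.

**(b)** If a sequence of schemes has exponents $(\sigma,\tau)$, then $(\sigma,\tau)\in\mathcal T(R)$.

**(c)** For every $R>0$ and $n\ge1$,
$$\mathcal T_n(R)+\frac{h_n}{nR}(1,1)\ \subseteq\ \mathcal T(R)\ \subseteq\ \overline{\mathcal T_n(R)}.$$

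**(d)** Suppose $R<\mathsf I$. Then $(0,1-\mathsf I/\mathsf H)\in\mathcal T(R)$. Moreover, if the classes are independent samples of $P_X$ and $y\sim P(\cdot\mid x_j)$, the algorithm in (a) returns the exact maximizer in (1) with probability $1-o(1)$.

Lemma 2 supplies the upper bound on the complexity, and Lemma 3 the lower bound.

**Lemma 2.** Let $R'>0$ with $R'\ge R$, and let $(\sigma,\tau)\in\mathcal T_n(R')$. Then the conclusions of Theorem 1(a) hold for the pair $(\sigma,\tau)+\frac{h_n}{nR'}(1,1)$.

**Lemma 3.** Suppose a sequence of schemes has exponents $(\sigma,\tau)$.

1. For every $\epsilon>0$ and all large $N$, we have $(\sigma+\epsilon,\tau+\epsilon)\in\mathcal T_S((\log N)/S)$.
2. If $R>0$, then $(\sigma,\tau)\in\mathcal T(R)$.

### 4.1 Proof of Lemma 2

Let $U$ satisfy (4) at rate $R'$. Let $h_X,h_Y$ be the two terms of $h_n$, and fix a small $\delta>0$. Let $(\mathbf U,\mathbf X,\mathbf Y)$ consist of $m$ independent copies of $(U,X^{[n]},Y^{[n]})$, kept as separate blocks, and write $\mathbf Z=(\mathbf X,\mathbf Y)$. Say that $\mathbf u$ *fits* $\mathbf z=(\mathbf x,\mathbf y)$ if

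$$\imath(\mathbf u;\mathbf x)\ge m(a-\delta),\qquad \imath(\mathbf u;\mathbf y)\ge m(b-\delta),\qquad |\imath(\mathbf u;\mathbf z)-mc|\le m\delta.$$

Since $H(U)<\infty$, these densities are sums of i.i.d. integrable terms. Hence $f(\mathbf Z)=\Pr[\mathbf U\text{ fits }\mathbf Z\mid\mathbf Z]$ tends to one in probability as $m\to\infty$.

Draw $M=\lceil e^{m(c+2\delta)}\rceil$ codewords $\mathbf u_1,\dots,\mathbf u_M$ from the law of $\mathbf U$, independently of each other and of $\mathbf Z$. Each of the following events, and the analogues of the last two for $\mathbf Y$, has probability tending to one.

1. *Some codeword fits $\mathbf Z$.* A single codeword fits $\mathbf z$ with probability at least $f(\mathbf z)e^{-m(c+\delta)}$. So the failure probability is at most $\mathbb E\exp(-f(\mathbf Z)e^{m\delta})$.

2. *The set $\Lambda_X(\mathbf X)=\{v:\imath(\mathbf u_v;\mathbf X)\ge m(a-\delta)\}$ has at most $e^{m(c-a+4\delta)}$ elements.* For fixed $\mathbf x$ we have $\mathbb E e^{\imath(\mathbf u_v;\mathbf x)}=1$. The expected size of the set is therefore at most $Me^{-m(a-\delta)}$, and Markov's inequality applies.

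3. *The vector of block lengths of $\mathbf X$ has probability at least $e^{-m(h_X+\delta)}$.* This is the law of large numbers. At most $e^{m(h_X+\delta)}$ vectors have this property.

For large $m$, fix a codebook for which all these events hold together with probability at least $1-\delta$. Let $V$ be the index of the first fitting codeword when they all hold, and $0$ otherwise. For fixed $\mathbf u_v$ we have $\mathbb E e^{\imath(\mathbf u_v;\mathbf Z)}=1$. Thus $\Pr[V=v]\le e^{-m(c-\delta)}$ for $v\ne0$.

Let $L_X(w)$ be the union of $\{0\}$ and the sets $\Lambda_X(\mathbf x)$, over all $\mathbf x$ of positive probability that concatenate to $w$ and satisfy conditions 2 and 3. Such an $\mathbf x$ is determined by $w$ and its length vector, and only finitely many $w$ occur. Define $L_Y$ similarly. This is a table with $\nu=mn$, $\pi=\min\{1,e^{-m(c-\delta)}\}$, and

$$k_X=2e^{m(c-a+h_X+5\delta)},\qquad k_Y=2e^{m(c-b+h_Y+5\delta)}.$$

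Take $m$ large enough that $2g\le e^{m\delta}$, and set $k=\lfloor(1-\delta)(\log N)/(mnR')\rfloor$. Then $k\nu\le S$ for large $N$. Substituting in (5) gives

$$\log_N\bar K_X\le\frac{c-a+h_X}{nR'}+O(\delta),\qquad \log_N\bar K_Y\le\frac{c-b+h_Y}{nR'}+O(\delta),$$

$$\log_N(N\eta\bar K_Y)\le1+\frac{c-a-b+h_n}{nR'}+O(\delta).$$

The implied constants do not depend on $m$ or $\delta$. Choose $\delta$ small, and apply (4) and Lemma 1. ∎

### 4.2 Proof of Lemma 3

By Markov's inequality, we can fix the randomness of the scheme so that its failure probability and its three costs each grow by a factor of at most five. We can then keep only finitely many buckets, numbered from $1$, while the recall $\gamma$ still tends to one.

Let $(X,Y)\sim P$. Let $U$ be the first $j$ with $(X,Y)\in A_j\times B_j$, or $0$ if there is none. Then $c=H(U)$, and Jensen's inequality gives

$$c-a=H(U\mid X)\le\log(1+K_X),\qquad c-b=H(U\mid Y)\le\log(1+K_Y).\tag{6}$$

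Put $A_0=\mathcal A^*$ and $B_0=\mathcal B^*$. Given $U=j$, the string $X$ lies in $A_j$. Its conditional law therefore has divergence at least $-\log P_X(A_j)$ from $P_X$, and similarly for $Y$. By the log-sum inequality,

$$c-a-b\le\sum_{j\ge0}\Pr[U=j]\log\frac{P_X(A_j)P_Y(B_j)}{\Pr[U=j]}\le\gamma\log\Phi+H_{\rm b}(\gamma),\tag{7}$$

where $H_{\rm b}$ is the binary entropy. The three bounds in (6) and (7) are at most $\sigma\log N$, $\tau\log N$ and $(\tau-1)\log N$ respectively, up to terms $o(\log N)$. This proves part 1.

For part 2, fix $n$ and put $k=\lfloor S/n\rfloor$. Let $Z_t=(X_t,Y_t)$, for $1\le t\le k$, be the outputs of consecutive blocks of $n$ steps. Let $Z_0$ be the output of the remaining steps, so that $H(Z_0)=O(1)$. Put $\tilde U=(U,Z_0)$. Since the blocks are independent,

$$I(\tilde U;Z_1,\dots,Z_k)\le c,\qquad I(\tilde U;X_1,\dots,X_k)\ge a-H(Z_0).$$

Let $T$ be independent and uniform on $\{1,\dots,k\}$. Then $W=(T,\tilde U,Z_1,\dots,Z_{T-1})$ is an auxiliary variable of order $n$ for $Z_T$. Call its information quantities $a',b',c'$. The chain rule gives $kc'=I(\tilde U;Z_1,\dots,Z_k)\le c$, and

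$$ka'\ge\sum_{t=1}^kI(\tilde U,X_1,\dots,X_{t-1};X_t)=I(\tilde U;X_1,\dots,X_k)\ge a-O(1).$$

Likewise $kb'\ge b-O(1)$. Since $knR=(1+o(1))\log N$, the variable $W$ satisfies (4) with $(\sigma+o(1),\tau+o(1))$. Hence $(\sigma,\tau)\in\overline{\mathcal T_n(R)}$ for every $n$. ∎

### 4.3 Proof of Theorem 1

**(a)** For $R>0$, apply Lemma 2 with $R'=R$ to a nearby point of $\mathcal T_n(R)$, taking $n$ large so that $h_n/(nR)$ is small. For $R=0$, first move to a nearby point of some $\mathcal T(R')$ with $R'>0$, and argue in the same way.

**(c)** Take $S=\lceil(\log N)/R\rceil$, and apply part 2 of Lemma 3 to the schemes given by Lemma 2. Since $\mathcal T(R)$ is closed, the first inclusion follows. The second holds by definition.

**(b)** For $R>0$ this is part 2 of Lemma 3. For $R=0$, combine part 1 of that lemma with (c), at order $S$ and rate $(\log N)/S$. For all large $N$,

$$(\sigma+\epsilon,\tau+\epsilon)+\frac{h_S}{\log N}(1,1)\in\mathcal T(0).$$

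We have $h_S=O(\log S)=o(\log N)$, and $\mathcal T(0)$ is closed.

**(d)** For the first assertion it suffices to treat $R>0$. Let $U$ reveal $X^{[n]}$ with probability $nR/H_n\le1$, using an independent coin, and be a dummy symbol otherwise. Then $a=c=nR$ and $b=nRI_n/H_n$. So $(0,1-I_n/H_n)\in\mathcal T_n(R)$. Apply (c) and let $n\to\infty$.

Appendix A shows that $x_j$ is the unique maximizer in (1) with probability $1-o(1)$. Together with (a), this gives the second assertion. ∎

**Remark 1.** Under (2) we have $h_n=0$, so $\mathcal T(R)=\overline{\mathcal T_1(R)}$ for $R>0$. The optimal exponent is then at most the exponent $\lambda$ of [1]. To see this, take hashes on $n$ coordinates with collision probabilities $\alpha,\beta$. Let $U$ be the common hash value, or $0$ if there is no collision. Then $c-a$ and $c-b$ are at most $H_{\rm b}(\alpha)\le\alpha\log(e/\alpha)$. Using (7) with $nR=\alpha\log(1/\beta)$, we get $(\rho,\rho)\in\mathcal T(0)$ for $\rho=\log(e/\alpha)/\log(1/\beta)$. Concatenating independent copies of the hashes makes $\rho$ tend to $\log\alpha/\log\beta$.

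## 5 Complexity for edit sources

We now evaluate the region for $R=0$, which covers all lengths $\omega(\log N)\le S\le N^{o(1)}$. Call a pair $r,s>1$ *admissible* if all nonnegative functions $F$ on $\mathcal A$ and $G$ on $\mathcal B$ satisfy

$$q_M\,\mathbb E_\mu[FG]+q_D\|F\|_1\|G\|_s+q_I\|F\|_r\|G\|_1\le\|F\|_r\|G\|_s.\tag{8}$$

**Theorem 2.** Consider an edit source with $0<\kappa<1$, and put
$$\mathcal G=\{(\sigma,\tau)\in[0,\infty)^2:\ \sqrt\tau+\kappa\sqrt\sigma\ge\sqrt{1-\kappa^2}\}.$$

**(a)** We have $\mathcal G\subseteq\mathcal T(0)$. Also $\mathsf I>0$, so Theorem 1(d)'s exact classification applies.

**(b)** If $(r,s)$ is admissible and $(r-1)(s-1)\le1$, then every $(\sigma,\tau)\in\mathcal T(0)$ satisfies
$$\tau+(s-1)\sigma\ge1-\frac{s(r-1)}r.$$

**(c)** For a binary symmetric source, $\mathcal T(0)=\mathcal G$. In particular, the least $\rho$ with $(\rho,\rho)\in\mathcal T(0)$ is $(1-\kappa)/(1+\kappa)$.

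**(d)** For a deletion channel over any alphabet, $(0,\tau)\in\mathcal T(0)$ if and only if $\tau\ge q_D$.

Let $\bar X,\bar Y$ be the infinite strings obtained by running the source forever. Each has i.i.d. letters, although the pair is not memoryless. The proof of the theorem uses three lemmas.

**Lemma 4.** The pair $(r,s)$ is admissible if and only if, for all $\ell,\ell'\ge0$ and all nonnegative functions $f$ on $\mathcal A^\ell$ and $g$ on $\mathcal B^{\ell'}$,

$$\mathbb E\big[f(\bar X_1\cdots\bar X_\ell)\,g(\bar Y_1\cdots\bar Y_{\ell'})\big]\le\|f\|_r\|g\|_s.\tag{9}$$

**Lemma 5.** For a binary symmetric source, every pair $r,s>1$ with $(r-1)(s-1)=\kappa^2$ is admissible.

**Lemma 6.** For every $(\sigma,\tau)\in\mathcal G$ and $\epsilon>0$, there are schemes with $S=\lceil\log^2N\rceil^3$ and exponents $(\sigma+\epsilon,\tau+\epsilon)$.

### 5.1 Proof of Lemma 4

Assume (8), and use induction on $\ell+\ell'$. If either length is zero, (9) follows from the monotonicity of norms.

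Otherwise, let $f_u$ and $g_v$ be the functions obtained by fixing the first letter to $u$ and to $v$, respectively. Put $F(u)=\|f_u\|_r$ and $G(v)=\|g_v\|_s$. Then $\|F\|_r=\|f\|_r$ and $\|G\|_s=\|g\|_s$.

Condition on the first step. The remaining steps generate a fresh copy of $(\bar X,\bar Y)$, so the induction hypothesis bounds the conditional expectation in each case:

- If the step emits the pair $(u,v)$, apply it to $f_u,g_v$. The bound is $F(u)G(v)$.
- If the step is a deletion of $u$, apply it to $f_u,g$. The bound is $F(u)\|G\|_s$.
- If the step is an insertion of $v$, apply it to $f,g_v$. The bound is $\|F\|_rG(v)$.

The average of these bounds is the left side of (8), which proves (9).

Conversely, assume (9). Take $\|F\|_r=\|G\|_s=1$, and let $\Gamma$ be the left side of (8). Multiply the values of $F$ over the letters of $X^{[n]}$ and those of $G$ over the letters of $Y^{[n]}$. This product has expectation $\Gamma^n$. For each of the at most $(n+1)^2$ possible pairs of lengths, (9) applied to $F^{\otimes\ell},G^{\otimes\ell'}$ bounds its contribution by one. Thus $\Gamma^n\le(n+1)^2$ for every $n$, and $\Gamma\le1$. ∎

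### 5.2 Proof of Lemma 5

Let $\chi$ be a uniform sign, and let $u,v\in[0,1]$. We use two facts.

The first is Bonami's inequality in its two-function form [17; 18, Section 10.1]. If $r,s_0\ge1$ and $\gamma=\sqrt{(r-1)(s_0-1)}\le1$, then

$$1+\gamma uv\le\|1+u\chi\|_r\,\|1+v\chi\|_{s_0}.\tag{10}$$

The second is that $z\mapsto\|1+v\chi\|_z$ is concave on $[1,\infty)$. This is a known property of power means [19], and Appendix B gives a proof.

By homogeneity, it suffices to check (8) for $F=1+u\chi$ and $G=1+v\chi$ with $|u|,|v|\le1$. We may take $u,v\ge0$, since this leaves the norms unchanged and does not decrease the left side. Put $A=\|F\|_r-1\ge0$ and $B=\|G\|_s-1\ge0$. Then (8) reads

$$q_M\theta uv\le q_XA+q_YB+AB.\tag{11}$$

By symmetry, assume $q_Y\ge q_X$, and set

$$s_0=1+(s-1)\,q_Y/q_X,\qquad B_0=\|G\|_{s_0}-1.$$

Concavity and $\|G\|_1=1$ give $q_XB_0\le q_YB$. By (3), $\sqrt{(r-1)(s_0-1)}=q_M\theta/q_X\le1$. So (10) gives

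$$q_M\theta uv\le q_X\big(A+B_0(1+A)\big)\le q_XA+q_YB(1+A).$$

Since $q_Y\le1$, this implies (11). ∎

### 5.3 Proof of Lemma 6

Let $k=\lceil\log^2N\rceil$ and $\ell=k^2$, so that $S=k\ell$. Let $\phi,\psi$ attain the maximal correlation $\theta$.

Cut $x$ after the positions $\lfloor tq_X\ell\rfloor$, for $1\le t\le k$, truncating the pieces if $x$ ends early. Let $\xi_t$ be the sum of $\phi$ over the $t$-th piece, divided by $\sqrt{q_XS}$. This defines $\xi\in\mathbb R^k$. Define $\zeta$ from $y$ in the same way, using $\psi$ and $q_Y$. Hats will denote normalization to Euclidean length one.

*Matched pairs.* Define $\xi^*,\zeta^*$ in the same way, but with the cuts at the true ends of steps $\ell,2\ell,\dots,k\ell$. The pairs $(\xi_t^*,\zeta_t^*)$ are independent and centered. Their variances are $1/k$, their covariance is $\kappa/k$, and their fourth moments are $O(k^{-2})$. By Chebyshev's inequality, $|\xi^*|\to1$, $|\zeta^*|\to1$ and $\langle\xi^*,\zeta^*\rangle\to\kappa$ in probability.

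Given its length, each string has i.i.d. letters. Put $w=\sqrt S\log S$. By Hoeffding's inequality and a union bound, the following hold with probability $1-o(1)$:

- every true cut is within $w$ letters of the corresponding fixed cut;
- on every substring of length at most $w$, the sum of $\phi$, or of $\psi$, is at most $\sqrt w\log S$ in absolute value.

On this event,

$$|\xi-\xi^*|^2+|\zeta-\zeta^*|^2=O(kw\log^2S/S)=o(1).$$

Thus $|\xi|,|\zeta|\to1$ and $\langle\hat\xi,\hat\zeta\rangle\to\kappa$ in probability.

*Independent pairs.* Condition on $y$, with $\zeta\ne0$, and on $|x|$. Then $\langle\xi,\hat\zeta\rangle$ is a sum of independent centered terms whose squared bounds total $O(1/k)$. By Hoeffding's inequality, it exceeds $k^{-1/8}$ in absolute value with probability $e^{-\Omega(k^{3/4})}=N^{-\omega(1)}$.

*Buckets.* Fix $z\in[\kappa,1/\kappa]$, and put

$$D=\sqrt{2\log N},\qquad \mathcal E(t)=\frac{1+z^2-2tz}{1-t^2}.$$

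Draw $\lceil N^{\mathcal E(\kappa)+\epsilon}\rceil$ independent standard Gaussian vectors $g_j\in\mathbb R^k$, and set

$$A_j=\{x:|\xi|\ge\tfrac12,\ \langle g_j,\hat\xi\rangle\in[D,D+1]\},$$

$$B_j=\{y:|\zeta|\ge\tfrac12,\ \langle g_j,\hat\zeta\rangle\in[zD,zD+1]\}.$$

For strings meeting the norm conditions, the two membership probabilities are $N^{-1+o(1)}$ and $N^{-z^2+o(1)}$. Suppose $\langle\hat\xi,\hat\zeta\rangle=t$, with $|t|$ bounded away from one. Integrating the bivariate Gaussian density over a unit square shows that both memberships hold with probability $N^{-\mathcal E(t)+o(1)}$, uniformly in $t$.

Matched pairs have $t=\kappa+o(1)$ with probability $1-o(1)$, so the recall tends to one. Independent pairs that meet the norm conditions have $t=o(1)$, outside an event of probability $N^{-\omega(1)}$. Since $\mathcal E(0)=1+z^2$, we obtain

$$K_X\le N^{\mathcal E(\kappa)-1+\epsilon+o(1)},\qquad K_Y+N\Phi\le N^{\mathcal E(\kappa)-z^2+\epsilon+o(1)}.$$

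Finally,

$$\mathcal E(\kappa)-1=\frac{(z-\kappa)^2}{1-\kappa^2},\qquad \mathcal E(\kappa)-z^2=\frac{(1-\kappa z)^2}{1-\kappa^2}.$$

As $z$ ranges over $[\kappa,1/\kappa]$, these pairs trace the whole curve $\sqrt\tau+\kappa\sqrt\sigma=\sqrt{1-\kappa^2}$. Every point of $\mathcal G$ dominates a point of this curve. ∎

### 5.4 Proof of Theorem 2

**(a)** Lemma 6 and Theorem 1(b) give $\mathcal G\subseteq\mathcal T(0)$. In particular, some $\mathcal T(R')$ with $R'>0$ contains a point with $\tau<1$. Every auxiliary variable of order $n$ satisfies $a+b-c=I_n-I(X;Y\mid U)\le I_n$. So (4) gives $I_n\ge(1-\tau)nR'$ for all $n$, and $\mathsf I>0$.

**(b)** Take the deterministic schemes of Theorem 1(a), with $S=\lceil\log^2N\rceil$. Call a value of $|X^{[S]}|$ or $|Y^{[S]}|$ *common* if it has probability at least $S^{-2}$. Both lengths are common with probability $1-O(1/S)$.

If $\ell$ is common for $X^{[S]}$, then $\mu_X^{\otimes\ell}(A\cap\mathcal A^\ell)\le S^2P_X(A)$ for every set $A$. The same holds on the other side. Apply (9) to indicator functions, and sum over pairs of common lengths and over buckets. Since the recall tends to one,

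$$1-o(1)\le(S+1)^6\sum_jP_X(A_j)^{1/r}P_Y(B_j)^{1/s}.$$

The numbers $1-1/s$, $1-1/r$ and $1/r+1/s-1$ are nonnegative and sum to one. Hölder's inequality gives

$$\sum_jP_X(A_j)^{1/r}P_Y(B_j)^{1/s}\le K_X^{1-1/s}\,K_Y^{1-1/r}\,\Phi^{1/r+1/s-1}.\tag{12}$$

Take logarithms to base $N$, and let $N\to\infty$ and then $\epsilon\to0$. This yields $(1-1/s)\sigma+\tau/s\ge1/r+1/s-1$. Multiplying by $s$ proves (b).

**(c)** For $t>0$, take $s=1+t$ and $r=1+\kappa^2/t$. By Lemma 5 and (b),

$$(\tau+t\sigma)(1+\kappa^2/t)\ge1-\kappa^2.$$

The infimum of the left side over $t>0$ is $(\sqrt\tau+\kappa\sqrt\sigma)^2$. Hence $\mathcal T(0)\subseteq\mathcal G$, and (a) gives equality.

**(d)** Here $\kappa^2=q_M=1-q_D$, so (a) gives $(0,q_D)\in\mathcal T(0)$.

For the converse, fix $q'\in(q_M,1)$, and put $r=1+q't$ and $s=1+1/t$. Normalize $\|F\|_1=1$. By Hölder's inequality, $\mathbb E_\mu[FG]\le\|F\|_{1+t}\|G\|_s$. So (8) follows from

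$$q_M(\|F\|_{1+t}-1)\le\|F\|_{1+q't}-1.$$

Appendix B shows that $\|F\|_{1+t}-1=(1+O(t))\,t\,\mathbb E[F\log F]$, uniformly in $F$. Thus $(r,s)$ is admissible for all small $t>0$. Part (b) with $\sigma=0$ gives $\tau\ge1-q'(1+t)/(1+q't)$. Let $t\to0$ and then $q'\to q_M$. ∎

**Remark 2.** The binary lower bound can also be stated in the terms of [1]. Apply any hashes to prefixes of $\bar X,\bar Y$ of arbitrary fixed lengths. Equations (9) and (12), with $r=s=1+\kappa$ and $K_X=K_Y=1$, give

$$\alpha\le\beta^{(1-\kappa)/(1+\kappa)}.$$

By Jensen's inequality, this also holds for random families of hashes.

## 6 Examples

**Example 1.** A standard baseline hashes a substring, called a seed, and relies on its being copied without edits. Suppose letters are uniform and a step copies a letter correctly with probability $q_0$. The nominal exponent of this method is $\log(1/q_0)/\log|\mathcal A|$. This figure ignores accidental matches and the cost of locating the seed.

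The table compares it with Theorem 2 at $\sigma=\tau$. In the mixed rows, insertions, deletions and uniformly random substitutions each make up 5% of the steps.

| Source | Seed exponent | Theorem 2 | Status |
|---|---|---|---|
| Binary, 10% deletions | 0.152 | 0.0263 | optimal |
| Binary, 50% deletions | 1 | 0.172 | optimal |
| Binary, 90% deletions | above 1 | 0.519 | optimal |
| Binary, mixed | 0.234 | 0.0857 | optimal |
| Four letters, mixed | 0.117 | 0.0654 | upper bound |

**Example 2.** Take a binary symmetric source with no insertions or deletions, and with agreement probability $q_0\in(1/2,1)$. TreeDSH has exponent $\log_2(1/q_0)$ [1, Example 3]. Theorem 2 gives the smaller value $(1-q_0)/q_0$, which is the known optimum [2, 4].

## 7 Conclusion

We determined the optimal bucketing exponents for sources with memory and hidden alignment, and attained them with one deterministic algorithm. For binary symmetric edit channels, the whole trade-off depends on the three error rates only through $\kappa$.

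The results are asymptotic, and the tables may be very large when $\epsilon$ is small. For a general source at $R=0$, our formula is a limit for which we have no convergence rate. For alphabets of three or more letters, we leave open whether the full trade-off under edits has a closed form.

## A The true class maximizes the likelihood

Suppose $R<\mathsf I$. Let $(x,y)\sim P$, and let $x'\sim P_X$ be independent of this pair. Since $\mathbb E_{x'}P(y\mid x')=P_Y(y)$, Markov's inequality gives

$$\Pr\big[P(y\mid x')\ge P(y\mid x)\ \big|\ x,y\big]\le e^{-\imath(x;y)}.$$

By a union bound, it suffices to show that $\imath(x;y)-\log N\to\infty$ in probability.

Choose $n$ with $(I_n-h_n)/n>R$. Divide the steps into blocks of $n$, with one shorter block at the end. Let $\mathbf x,\mathbf y$ be the segmented strings, and $\boldsymbol\ell,\boldsymbol\ell'$ their vectors of block lengths. Then

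$$P(x,y)\ge\Pr(\mathbf x,\mathbf y),\qquad P_X(x)=\frac{\Pr(\mathbf x)}{\Pr(\boldsymbol\ell\mid x)}.$$

The ratio $\Pr(\boldsymbol\ell)/\Pr(\boldsymbol\ell\mid x)$ has expectation at most one, so it is at most $S$ with probability at least $1-1/S$. The same holds for $y$. Hence, with probability $1-o(1)$,

$$\imath(x;y)\ge\imath(\mathbf x;\mathbf y)+\log\Pr(\boldsymbol\ell)+\log\Pr(\boldsymbol\ell')-2\log S.$$

By the law of large numbers, the right side divided by $S$ converges in probability to $(I_n-h_n)/n>R$. ∎

## B Two facts about norms

**Concavity.** Let $0<v<1$; the endpoints follow by continuity. Put $w=\operatorname{artanh}v$, $L(x)=\log\cosh x$ and $J(x)=xL'(x)-L(x)$. Then

$$M(z):=\|1+v\chi\|_z=\sqrt{1-v^2}\,\exp\big(L(zw)/z\big).$$

For $z\ge1$, with the functions on the right evaluated at $x=zw$,

$$\frac{M''(z)}{M(z)}=\frac{x^2L''-2J}{z^3}+\frac{J^2}{z^4}\le-\frac{\Psi(x)}{z^3},\qquad \Psi=2J-J^2-x^2L''.$$

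We have $\Psi(0)=0$, $J'=xL''$ and $L'''=-2L'L''$. Therefore $\Psi'=2xL''(xL'-J)=2xL''L\ge0$ for $x\ge0$. Hence $\Psi\ge0$ there, and $M''\le0$. ∎

**Norms near $L^1$.** Let $F\ge0$ and $\mathbb EF=1$, so that $F\le z_0:=1/\min_u\mu_X(u)$. For $0\le z\le z_0$ and $0\le t\le1$, put

$$E_t(z)=\int_1^z(z-w)w^{t-1}\,dw\ge0.$$

Then $E_0(z)=z\log z-z+1$ and

$$z^{1+t}=1+(1+t)(z-1)+t(1+t)E_t(z).$$

We claim that $E_t(z)=(1+O(t))E_0(z)$, uniformly in $z$. For $z\ge1/2$, this holds because $w^t=1+O(t)$ on the range of integration. For $z\le1/2$, we have $|E_t(z)-E_0(z)|\le\int_0^1(1-w^t)\,dw\le t$, while $E_0(z)\ge E_0(1/2)>0$.

Taking expectations gives $\mathbb EF^{1+t}=1+(1+O(t))\,t\,\mathbb E[F\log F]$. Since $0\le\mathbb E[F\log F]\le\log z_0$, raising to the power $1/(1+t)$ yields

$$\|F\|_{1+t}-1=(1+O(t))\,t\,\mathbb E[F\log F],$$

where the implied constant depends only on $z_0$. ∎
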